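# What Each Layer Learns in Random Feature Representation Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what each layer of Random Feature Representation Boosting (RFRBoost) learns in high dimension. The data are an arbitrary regression problem on $\mathbb R^r$ hidden among $q-r$ Gaussian coordinates, and each block reads the residual stream at a fixed finite precision. With $q^\ell\ll p\ll q^{\ell+1}$ random features and $n\gg p$ samples, a block converges to the least squares fit of the residual by a separate polynomial of degree $\ell$ on each level set of the rounded stream. This holds at every fixed depth, with the same data reused throughout and with no weak learning assumption. We deduce a sharp depth law for every latent distribution with a density. For a generic target, $r+1$ densely connected blocks approach the Bayes risk with $O(q)$ features and samples, whereas $r$ blocks fail at every polynomial scale of width. For the purely residual architecture, we separate every two consecutive depths by a super-polynomial factor in width, and we find an exact trade-off between depth and width.

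## 1. Introduction

A random feature neural network (RFNN) trains only its linear output layer. In high dimension this has a known price: with about $q^\ell$ features it learns the degree $\ell$ polynomial part of the target and nothing more (Ghorbani et al., 2021). Zozoulenko, Cass and Gonon (2025) proposed RFRBoost, which stacks residual blocks

$$\Phi_t=\Phi_{t-1}+\eta A_tf_t ,$$

where $f_t$ is a vector of random features and $A_t$ solves a least squares problem. In their experiments it clearly outperforms RFNNs, although no gradient ever reaches a hidden weight.

Their risk bound does not explain this advantage. It assumes that each block correlates with the functional gradient, and so leaves open which targets are learned and how many layers they need. We answer both questions by computing the high-dimensional limit of the trained network. The limit is a tree of polynomial regressions in which each block adds one level. Width sets the degree of the polynomials, and depth sets how many latent directions the tree can resolve.

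### 1.1 Contributions

- **An exact limit at every depth.** Theorem 3.1 identifies the trained predictor through a recursion on $\mathbb R^r$. It covers every latent law with finite moments and every Lipschitz, non-affine activation.
- **A sharp depth law.** If the latent law has a density, a generic target is learned if and only if the depth is at least $r+1$ and the width is at least linear in $q$ (Theorem 3.3).
- **A strict depth hierarchy.** For every $T$ there is a fixed problem that $T+1$ residual blocks of linear width solve, while $T$ blocks of any polynomial scale explain almost none of its variance (Theorem 4.1).
- **An exact trade-off.** For a staircase of degree $k$, the smallest sufficient width exponent at depth $T$ is $\lceil k/T\rceil$ (Theorem 4.2).

The lower bounds concern what RFRBoost learns. They do not limit networks trained by other methods.

### 1.2 Related literature

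**Boosting for Neural Networks:** Huang et al. (2018), Nitanda and Suzuki (2018) and Suggala et al. (2020) build ResNets by boosting, with guarantees that rest on weak learning conditions. Suggala et al. also study densely connected blocks, which we use in Theorem 3.3. Refitting on the level sets of the current predictor is the idea behind branching program boosting (Mansour and McAllester, 2002) and multicalibration boosting (Globus-Harris et al., 2023). Globus-Harris and Livni Navon (2026) feed the prediction back as a feature. Our limit is a recursion of this type. What we add is that an ordinary random layer implements it, with an exactly identified weak learner.

**Random Feature Models:** The case $T=1$ of Theorem 3.1 is a version of the polynomial approximation barrier of Ghorbani et al. (2021) and Mei et al. (2022). We use their observation that high Hermite degrees make random neurons nearly orthogonal. Schröder et al. (2023) treat deep random features in which only the last layer is trained.

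**Hierarchical Learning:** Gradient methods learn staircase targets from $O(q)$ samples (Abbe et al., 2022; Dandi et al., 2024). Three-layer networks can learn nonlinear features in two stages (Nichani et al., 2023). Closest in architecture is Daniely (2026), who shows that layer-wise training of random feature ResNets learns a supplied hierarchy of many labels. We have one scalar label, assume no hierarchy, and obtain matching lower bounds. Dandi et al. (2026) study a layer-wise spectral procedure. Ren et al. (2026) separate constant from logarithmic depth, and Safran (2026) separates adjacent depths in approximation power. Their lower bounds do not depend on the training algorithm. Ours do, but they identify the exact depth needed for generic targets.

## 2. Representation Boosting in High Dimensions

### 2.1 Data

Fix a random pair $(Z,Y)\in\mathbb R^r\times\mathbb R$, and let $\nu$ be the law of $Z$. We assume that $Z$ has finite moments of all orders, that $\mathbb EY^2<\infty$, and that $\mathbb EY\ne0$. The last condition can be arranged by shifting the labels. The target is $F_*(z)=\mathbb E[Y\mid Z=z]$. The learner sees $n$ independent copies $(x_i,y_i)$ of $(X,Y)$, where

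$$X=O\,(Z,G)\in\mathbb R^q,\qquad G\sim N(0,I_{q-r})\text{ independent of }(Z,Y),$$

and $O$ is an unknown orthogonal matrix. We write $\|\cdot\|$ for the population $L^2$ norm and $\|\cdot\|_n$ for the empirical one.

### 2.2 Random Feature Layer

A *quantizer* is a step function $\kappa:\mathbb R\to\mathbb R$ with finitely many jumps, called its *thresholds*. The main example is the rounding $\kappa_m(u)=2^{-m}\lfloor2^mu\rfloor$, clipped to $[-m,m]$. Layer $t$ computes

$$v_t(x)=\big(\kappa_{t,s}(\Phi_s(x))\big)_{1\le s<t},\qquad f_t(x)=\sigma\big(B_tv_t(x)+C_tx+b_t\big)\in\mathbb R^{p_t}.$$

The entries of $C_t$ are $N(0,1/q)$, those of $B_t$ and $b_t$ are uniform on $[-1,1]$, and all are independent. The activation $\sigma$ is Lipschitz and not affine, for example $\tanh$ or ReLU. The network is *residual* if $\kappa_{t,s}$ is constant for $s<t-1$, so that each block reads only the input and the preceding layer. Otherwise it is *densely connected*.

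### 2.3 Training

We run the greedy algorithm of Zozoulenko et al. (2025), which permits any random feature layer, from a constant initial representation. With a scalar output, their ridge solution for a dense $A_t$ has columns parallel to the head. The stream therefore stays on a line, and we take it to be scalar.

> **Algorithm 1 (Greedy RFRBoost, MSE loss).** Fix $\eta\in(0,1]$ and $\lambda\ge0$. Set $\Phi_0\equiv1$ and $W_0=\arg\min_W\|y-W\|_n^2+\lambda W^2$. For $t=1,\dots,T$:
>
> 1. $A_t=\arg\min_A\|y-W_{t-1}\Phi_{t-1}-W_{t-1}Af_t\|_n^2+\lambda|A|^2$.
> 2. $\Phi_t=\Phi_{t-1}+\eta A_tf_t$.
> 3. $W_t=\arg\min_W\|y-W\Phi_t\|_n^2+\lambda W^2$.
>
> The predictor after $t$ blocks is $F_t=W_t\Phi_t$.

A *configuration* consists of $T$, $\eta$, the quantizers, and integer *width exponents* $\ell_t\ge0$. It is held fixed while $q\to\infty$ with

$$q^{\ell_t}\ll p_t\ll q^{\ell_t+1},\qquad p_t\ll n,\qquad\lambda\to0. \tag{1}$$

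Here $a\ll b$ means $a/b\to0$, at any rate.

## 3. What Each Layer Learns

### 3.1 The High-Dimensional Limit

Start from $\bar\Phi_0=1$ and $\bar F_0=\bar W_0=\mathbb EY$. At layer $t$, put $\bar v_t(z)=(\kappa_{t,s}(\bar\Phi_s(z)))_{1\le s<t}$ and call its level sets *cells*. Let $V_t\subset L^2(\nu)$ be the space of functions that are polynomials of degree at most $\ell_t$ on each cell. Let $\Pi_t$ be the orthogonal projection onto $V_t$, and define

$$U_t=\bar F_{t-1}+\eta\,\Pi_t(F_*-\bar F_{t-1}),\qquad \bar\Phi_t=\frac{U_t}{\bar W_{t-1}},\qquad \bar W_t=\frac{\langle F_*,\bar\Phi_t\rangle}{\|\bar\Phi_t\|^2},\qquad \bar F_t=\bar W_t\bar\Phi_t. \tag{2}$$

We have $\|F_*-\bar F_t\|\le\|F_*-U_t\|\le\|F_*-\bar F_{t-1}\|<\|F_*\|$. Hence $\langle F_*,U_t\rangle>0$, and no denominator vanishes.

A configuration is *regular* if no threshold of $\kappa_{t,s}$ is an atom of $\bar\Phi_s(Z)$. For $s<t$, the function $\bar\Phi_s$ does not depend on the quantizers of layer $t$. Arbitrarily small translations of the quantizers, made layer by layer, therefore make any configuration regular.

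**Theorem 3.1.** *For a regular configuration, under (1) and for every $t\le T$,*

$$W_t\to\bar W_t,\qquad \|F_t-\bar F_t\|_n\to0,\qquad F_t(X)-\bar F_t(Z)\to0$$

*in probability, where $X$ is an independent test input.*

*Proof.* See Appendix A.

We call $\mathcal E=\|F_*-\bar F_T\|^2$ the *limiting excess risk*. By bounded convergence, the excess risk of $F_T$ clipped to $[-M,M]$ converges in probability to a number that tends to $\mathcal E$ as $M\to\infty$. The excess risk of the unclipped network is at least $\mathcal E-o_{\mathbb P}(1)$.

The theorem computes the quantity that a weak learning condition postulates: the part of the residual visible to block $t$ is exactly $\Pi_t(F_*-\bar F_{t-1})$. If all quantizers are constant, the algorithm is ordinary boosting of RFNNs and $\bar F_T$ is a single polynomial. Every gain from depth thus comes from reading the representation.

### 3.2 A Sharp Depth Law

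**Definition 3.2.** A target $F_*\in L^2(\nu)$ with nonzero mean is *$(T,\ell)$-learnable* if regular configurations of depth $T$ with all $\ell_t\le\ell$ make $\mathcal E$ arbitrarily small.

A Gaussian measure on $L^2(\nu)$ is *nondegenerate* if every nonzero continuous linear functional has positive variance.

**Theorem 3.3.** *Suppose that $\nu$ has a Lebesgue density.*

*(a) The $(r+1,1)$-learnable targets form a comeagre subset of $L^2(\nu)$, which has probability one under every nondegenerate Gaussian measure. For almost every target it suffices to take $\eta=1$ and $\kappa_{t,s}=\kappa_{m_t}$, with each $m_t$ large enough given the preceding ones.*

*(b) For every $\ell$ and every $T\le r$, the $(T,\ell)$-learnable targets form a nowhere dense set.*

*Consequently, outside a meagre set, $F_*$ is $(T,\ell)$-learnable if and only if $T\ge r+1$ and $\ell\ge1$.*

*Proof.* See Appendices B and C for (a) and (b). For the last claim, further layers never increase $\mathcal E$, and $\ell=0$ gives $\bar F_t=\mathbb EY$ for all $t$.

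Part (a) gives linear complexity in the usual sense. For each such problem and each $\varepsilon>0$, there are a configuration of depth $r+1$, a clipping level and a constant $K$ with the following property. Whenever $Kq\le p\le q^2/K$, $n\ge Kp$ and $\lambda\le1/K$, the excess risk is at most $\varepsilon$ with probability at least $1-\varepsilon$. Otherwise, a counterexample for each $K$ would give a sequence contradicting Theorem 3.1.

The mechanism is that each of the first $r$ blocks finds one new latent direction on each cell, and the last block fits the target. Part (b) says that higher degrees cannot shorten this process. This is not a simple dimension count, since $O(\log r)$ adaptive *continuous* measurements locate a point of $\mathbb R^r$ to any precision (Krieg et al., 2024). Our proof uses the tameness of polynomials of bounded degree.

## 4. Explicit Separations for Residual Networks

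The positive half of Theorem 3.3 uses dense connections. In this section the positive results use residual networks, and the lower bounds hold for both kinds.

### 4.1 Consecutive Depths

**Theorem 4.1.** *For every $T\ge1$ and $\varepsilon>0$ there is a regression problem with $r=T$ and $\operatorname{Var}F_*\le1+\varepsilon$ such that:*

*(a) every regular configuration of depth at most $T$ has $\mathcal E\ge1$, whatever its width exponents;*

*(b) regular residual configurations of depth $T+1$, with all $\ell_t=1$, make $\mathcal E$ arbitrarily small.*

*Proof.* See Appendix D.1.

### 4.2 Depth Against Width

**Theorem 4.2.** *Let $Z$ be uniform on $\{-1,1\}^k$ and $F_*(z)=1+\sum_{j=1}^k2^{-j}z_1\cdots z_j$. Among regular configurations with exponents $\ell_1,\dots,\ell_T$, the minimum of $\mathcal E$ is*

$$\sum_{\ell_1+\dots+\ell_T<j\le k}4^{-j},$$

*and a residual configuration attains it. In particular, $F_*$ is $(T,\ell)$-learnable if and only if $\ell\ge\lceil k/T\rceil$.*

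*Proof.* See Appendix D.2.

On this problem, depth $T$ takes the $T$-th root of the width that an RFNN needs, up to rounding of the exponent.

## 5. Conclusion

In high dimension, RFRBoost grows a tree of polynomial regressions using only random features and convex optimization. A generic problem of intrinsic dimension $r$ needs exactly $r+1$ blocks, and linear width then suffices.

The analysis has limits. It treats scalar MSE regression with i.i.d. weights and a constant initial representation. The latent dimension and the depth are fixed, no rates are given, and the regimes $p\asymp q^\ell$ and $n=O(p)$ are excluded. The stream may be read at any fixed precision, but we do not cover exact reading, where a block might amplify vanishing errors of earlier layers. We also leave open whether Theorem 3.3(a) holds without dense connections.

## A. Proof of the High-Dimensional Limit

The law of $C_t$ is rotation invariant, so we may take $O=I$. Until Section A.4 we fix a layer $t$ and drop its index.

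Let $\mathcal V$ be the finite set of possible values of $v_t$, and write $\tilde v=(v,1)$. Neuron $j$ has weights $\omega_j$, uniform on $[-1,1]^t$, and $c_j=(\gamma_j/\sqrt q,\ \tau_ju_j)$. Here $\gamma_j\sim N(0,I_r)$, $\tau_j>0$, and $u_j$ is a unit vector. For $a\in\mathbb R^p$ put

$$h_a(v,x)=\sum_{j=1}^pa_j\,\sigma(\omega_j\cdot\tilde v+c_j\cdot x),\qquad H_a(x)=h_a(\bar v(z),x).$$

Population norms are taken with the weights fixed. Constants $C,c>0$ do not depend on $q$.

Let $\xi\sim N(0,1)$ and $\sigma_\tau(s)=\mathbb E\sigma(s+\tau\xi)$. For $k\ge1$,

$$\sigma_\tau^{(k)}(s)=\tau^{-k}\,\mathbb E[\sigma(s+\tau\xi)\mathrm{He}_k(\xi)]=\tau^{1-k}\,\mathbb E[\sigma'(s+\tau\xi)\mathrm{He}_{k-1}(\xi)], \tag{3}$$

so $|\sigma_\tau^{(k)}|\le C_k\tau^{1-k}$. The function $\sigma_1$ is real analytic. It is not a polynomial, because its derivatives at zero are the Hermite coefficients of $\sigma$, and $\sigma$ is not a polynomial.

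### A.1 What the Features Can Fit

**Lemma A.1.** *Let $(P_v)_{v\in\mathcal V}$ be polynomials of degree at most $\ell$. There is a vector $a^\circ$, depending only on the weights of the layer, such that $\mathbb E|a^\circ|^2\to0$ and $\mathbb E|h_{a^\circ}(v,X)-P_v(Z)|^2\to0$ for every $v$.*

*Proof.* By linearity, assume $P_v=\mathbf 1\{v=v_0\}z^\alpha$ with $k=|\alpha|\le\ell$.

The functions $\omega\mapsto\sigma_1^{(k)}(\omega\cdot\tilde v)$, $v\in\mathcal V$, are linearly independent on the cube. Indeed, take a vanishing combination and fix $v_1$. For each $v\ne v_1$, differentiate along a vector $d_v$ with $d_v\cdot\tilde v=0$ and $d_v\cdot\tilde v_1=1$. What remains is the coefficient of $v_1$ times $\sigma_1^{(k+|\mathcal V|-1)}(\omega\cdot\tilde v_1)$, so that coefficient is zero. Hence there is a bounded function $\chi$ with

$$\mathbb E\big[\chi(\omega)\,\sigma_1^{(k)}(\omega\cdot\tilde v)\big]=\mathbf 1\{v=v_0\}.$$

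Set $a_j^\circ=p^{-1}q^{k/2}\,\mathrm{He}_\alpha(\gamma_j)\chi(\omega_j)$, so that $\mathbb E|a^\circ|^2\le Cq^k/p\to0$. For fixed $x$ and $\tau=|x|/\sqrt q$, shifting the mean of $\gamma_j$ gives

$$\mathbb E\big[e^{\theta\cdot\gamma_j-|\theta|^2/2}\,\sigma(s+c_j\cdot x)\big]=\sigma_\tau(s+\theta\cdot z/\sqrt q).$$

Differentiating at $\theta=0$ shows that the mean of $h_{a^\circ}(v,x)$ over the weights is $z^\alpha\,\mathbb E[\chi(\omega)\sigma_\tau^{(k)}(\omega\cdot\tilde v)]$.

At $x=X$ we have $\tau\to1$ in probability, and each fixed moment of $\tau$ and $1/\tau$ is bounded for large $q$. The mean therefore converges to $P_v(Z)$ in $L^2$. The variance over the weights, averaged over $X$, is at most $Cq^k/p\to0$. ∎

### A.2 What the Features Cannot Fit

**Lemma A.2.** *There are events of probability tending to one, depending only on the weights, on which the following hold for all $a\in\mathbb R^p$.*

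*(i) $\operatorname{dist}(\mathbb E[H_a\mid Z],V)\le\delta_q\|H_a\|$, where $\delta_q\to0$ is deterministic.*

*(ii) For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $q$ and all $m>0$,*

$$\|(|H_a|-m)_+\|\le\varepsilon\|H_a\|+C_\varepsilon\|H_a\|^2/m .$$

*Proof.* Since $p$ tends to infinity and is polynomial in $q$, with probability tending to one

$$|c_j|\le2,\qquad\tau_j\ge\tfrac12,\qquad|u_i\cdot u_j|\le q^{-1/3}\ \ (i\ne j),\qquad\sum_j|\gamma_j|^{2\ell+2}\le Cp .$$

We work on this event. Put $\mathrm{he}_k=\mathrm{He}_k/\sqrt{k!}$ and $\mu_k(s,\tau)=\tau^k\sigma_\tau^{(k)}(s)/\sqrt{k!}$. Expanding in $G$ gives

$$H_a=\sum_{k\ge0}H^{[k]},\qquad H^{[k]}=\sum_ja_j\,\mu_k(s_j(Z),\tau_j)\,\mathrm{he}_k(u_j\cdot G),$$

where $s_j(z)=\omega_j\cdot(\bar v(z),1)+\gamma_j\cdot z/\sqrt q$. Given $Z$, the terms $H^{[k]}$ are orthogonal.

*High degrees.* The Gram matrix of the functions $\mathrm{he}_k(u_j\cdot G)$ has entries $(u_i\cdot u_j)^k$. For $k\ge k_0=3\ell+4$ and large $q$, it is within $pq^{-k/3}\le1/2$ of the identity in operator norm. Write $R_M=\sum_{k\ge M}\mu_k^2$. For $M\ge k_0$ it follows that

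$$\tfrac12\sum_ja_j^2R_M(s_j(Z),\tau_j)\le\mathbb E\Big[\Big(\sum_{k\ge M}H^{[k]}\Big)^2\,\Big|\,Z\Big]\le\tfrac32\sum_ja_j^2R_M(s_j(Z),\tau_j). \tag{4}$$

The function $R_{k_0}$ is continuous, and it is positive because $\sigma$ is not a polynomial. When $Z$ lies in a fixed ball of probability at least $1/2$, all pairs $(s_j(Z),\tau_j)$ lie in a fixed compact set. The lower bound in (4) thus gives

$$|a|\le C\|H_a\|. \tag{5}$$

Also $\sum_kk\mu_k^2=\tau^2\,\mathbb E\sigma'(s+\tau\xi)^2\le C$, so $R_M\le C/M$ for all $s$. By (4) and (5),

$$\Big\|\sum_{k\ge M}H^{[k]}\Big\|\le CM^{-1/2}\|H_a\|. \tag{6}$$

*Low degrees.* Fix any $M\ge1$. For $k<M$, expand $\mu_k(s_j(z),\tau_j)$ to order $\ell$ in $\gamma_j\cdot z/\sqrt q$. By (3), the derivative $\partial_s^{\ell+1}\mu_k$ is uniformly bounded. Cauchy–Schwarz and (5) bound the $L^2$ norm of the total remainder by

$$C_M\,q^{-(\ell+1)/2}\sum_j|a_j||\gamma_j|^{\ell+1}\le C_M'\sqrt{p/q^{\ell+1}}\;\|H_a\|=o(1)\|H_a\|. \tag{7}$$

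The main term has the form $H'=\sum_ie_i(Z)Q_i(G)$, where $(e_i)$ is a fixed orthonormal basis of $V$ and $\deg Q_i<M$. Since $H^{[0]}=\mathbb E[H_a\mid Z]$, the case $M=1$ proves (i).

For (ii), choose $M$ so that (6) and (7) give $\|H_a-H'\|\le\varepsilon\|H_a\|$ for large $q$. Gaussian hypercontractivity gives

$$\|H'\|_{L^4}\le\sum_i\|e_i\|_{L^4}\,3^{M/2}\|Q_i\|\le C_M\|H'\|.$$

Finally, $(|H_a|-m)_+\le|H_a-H'|+|H'|^2/(4m)$. ∎

### A.3 One Block

The next result allows arbitrary dependence between the inputs of a block and the training data. This is what permits reuse of the sample. Its proof follows the small-ball approach of Mendelson (2015).

**Proposition A.3.** *Let $\rho=\rho(Z,Y)$ be square integrable. Let $\hat v_i\in\mathcal V$, $\hat\rho_i\in\mathbb R$ and $\lambda'\ge0$ be random, with*

$$\pi_n:=\tfrac1n\#\{i:\hat v_i\ne\bar v(z_i)\}\to0,\qquad\|\hat\rho-\rho\|_n\to0,\qquad\lambda'\to0$$

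*in probability. Write $\hat h_a(i)=h_a(\hat v_i,x_i)$, and let $\hat a$ minimize $J(a)=\|\hat\rho-\hat h_a\|_n^2+\lambda'|a|^2$. Then $\|H_{\hat a}-\Pi\rho\|\to0$ and $\|\hat h_{\hat a}-\Pi\rho\|_n\to0$ in probability.*

*Proof.* Put $e=\|\rho-\Pi\rho\|$ and $H=H_{\hat a}$.

*Step 1: a comparator.* Write $\Pi\rho(z)=P_{\bar v(z)}(z)$ and take $a^\circ$ from Lemma A.1. Then

$$\|\hat h_{a^\circ}-\Pi\rho\|_n\le\sum_v\|h_{a^\circ}(v,\cdot)-P_v\|_n+2\pi_n^{1/4}\Big(\tfrac1n\sum_i\max_vP_v(z_i)^4\Big)^{1/4}\to0 .$$

Here we used that the weights of the layer are independent of the data. Consequently $J(\hat a)\le J(a^\circ)=e^2+o_{\mathbb P}(1)$.

*Step 2: truncated losses.* Let $\mathsf T_M(u)=\min(|u|,M)$. The triangle inequality gives

$$\|\mathsf T_M(\rho-H)\|_n\le J(\hat a)^{1/2}+\|\hat\rho-\rho\|_n+M\pi_n^{1/2}.$$

Given the weights, each set $\{|\rho-H_a|>s\}$ is a union of two positivity sets of functions in a fixed space of dimension at most $p+2$. These sets form a class of VC dimension $O(p)$, so their empirical frequencies converge uniformly, at rate $\sqrt{p/n}$. Integrating against $2s\,ds$ over $[0,M]$ gives, for each fixed $M$,

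$$\|\mathsf T_M(\rho-H)\|\le J(\hat a)^{1/2}+o_{\mathbb P}(1). \tag{8}$$

*Step 3: removing the truncation.* Apply Lemma A.2(ii) with $\varepsilon=1/4$ and $m=4C_{1/4}$. If $\|H_a\|=1$, then $\|\mathsf T_m(H_a)\|\ge1/2$, and so

$$\mathbb P(|H_a|>1/4)\ge c_0:=3/(16m^2).$$

Choose $M$ with $\mathbb P(|\rho|>M)\le c_0/2$ and $M^2c_0/2>(e+1)^2$. If $\|H\|\ge8M$, then $|\rho-H|\ge M$ with probability at least $c_0/2$, which is incompatible with (8). So $\|H\|\le8M$ with probability tending to one.

For every $m>0$,

$$\|\rho-H\|\le\|\mathsf T_{2m}(\rho-H)\|+\|(|\rho|-m)_+\|+\|(|H|-m)_+\|.$$

Use (8) and Lemma A.2(ii), and let $q\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. This yields $\|\rho-H\|^2\le J(\hat a)+o_{\mathbb P}(1)$.

*Step 4: identification.* Since $G$ is independent of $(Z,Y)$, Lemma A.2(i) gives

$$\langle\rho-\Pi\rho,H\rangle=\langle\rho-\Pi\rho,\mathbb E[H\mid Z]\rangle=o_{\mathbb P}(1).$$

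Therefore

$$e^2+\|H-\Pi\rho\|^2=\|\rho-H\|^2+o_{\mathbb P}(1)\le J(\hat a)+o_{\mathbb P}(1)\le e^2+o_{\mathbb P}(1).$$

This proves the first claim and shows that $J(a^\circ)-J(\hat a)\to0$. As $J$ is quadratic and $\hat a$ minimizes it, $\|\hat h_{\hat a}-\hat h_{a^\circ}\|_n^2\le J(a^\circ)-J(\hat a)$. Step 1 now gives the second claim. ∎

### A.4 Proof of Theorem 3.1

We show by induction that $W_t\to\bar W_t$, $\|\Phi_t-\bar\Phi_t\|_n\to0$ and $\Phi_t(X)-\bar\Phi_t(Z)\to0$ in probability. For $t=0$ this is the law of large numbers.

Assume it for all $s<t$, and fix $\delta>0$. If $v_t(x)\ne\bar v_t(z)$, then for some $s$ either $|\Phi_s(x)-\bar\Phi_s(z)|\ge\delta$, or $\bar\Phi_s(z)$ is within $\delta$ of a threshold. By regularity, the probability of the second event tends to zero with $\delta$. Hence $v_t=\bar v_t$ on all but a vanishing fraction of the sample, and at a test point with probability tending to one.

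Apply Proposition A.3 with

$$\hat v_i=v_t(x_i),\qquad\hat\rho_i=y_i-F_{t-1}(x_i),\qquad\rho=Y-\bar F_{t-1}(Z),\qquad\lambda'=\lambda/W_{t-1}^2 .$$

Here $\hat a=W_{t-1}A_t$ and $\Pi\rho=\Pi_t(F_*-\bar F_{t-1})$. Since $\bar W_{t-1}\ne0$, both claims about $\Phi_t$ follow. Finally,

$$W_t=\frac{\langle y,\Phi_t\rangle_n}{\|\Phi_t\|_n^2+\lambda}\to\bar W_t. \qquad∎$$

## B. Depth $r+1$ Suffices

Take $\eta=1$, $\ell_t=1$ and $\kappa_{t,s}=\kappa_{m_t}$, with integers $1\le m_2\le m_3\le\cdots$. The cells of layer $t$ then refine those of layer $t-1$, so $V_{t-1}\subset V_t$. Recursion (2) becomes

$$\bar F_t=\Pi_tF_*,\qquad\bar W_t=\bar W_0 .$$

Because $\nu$ has a density, an affine function that vanishes on a set of positive measure is zero. So $\bar F_t$ has a well-defined slope on each cell of positive measure.

**Lemma B.1.** *Draw $F_*$ from a nondegenerate Gaussian measure. Almost surely the following holds for all choices of $(m_t)$ and all $t\le r$. Let $S_1\supset\dots\supset S_t$ be cells of layers $1,\dots,t$ with $\nu(S_t)>0$, and with $\nu(S_{t-1}\setminus S_t)>0$ if $t\ge2$. Then on $S_t$ the slope of $\bar F_t$ is outside the span of the slopes of $\bar F_1,\dots,\bar F_{t-1}$.*

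*Proof.* Fix $m_2,\dots,m_t$ and the values of $\bar v_2,\dots,\bar v_t$ that define the cells. There are countably many such choices. Put

$$I_s=\int_{S_s}F_*(z)\,(1,z)\,d\nu(z)\in\mathbb R^{r+1}.$$

The vector $I_s$ determines the affine fit on $S_s$, and $I_1$ determines $\bar W_0$, which is almost surely nonzero. So $S_s$ is a measurable function of $I_1,\dots,I_{s-1}$.

A Gaussian measure conditioned on finitely many linear functionals is Gaussian, and given the past, the next functionals are fixed. By induction, $I_t$ is conditionally Gaussian given $I_1,\dots,I_{t-1}$, with the covariance it would have if the sets had been chosen in advance. This is the standard treatment of adaptive Gaussian information (Traub et al., 1988).

That covariance is singular only if

$$P\,\mathbf 1_{S_t}=\sum_{s<t}P_s\mathbf 1_{S_s}\quad\nu\text{-a.e.}$$

for some affine $P_s$ and some nonzero affine $P$. Restricting to $S_{t-1}\setminus S_t$ gives $\sum_sP_s=0$. Restricting to $S_t$ then gives $P=0$, a contradiction.

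So $I_t$ has a conditional density. The affine fit on $S_t$ is an invertible linear image of $I_t$. Its slope therefore almost surely avoids the span of the earlier slopes, which is fixed by the past and has dimension less than $r$. ∎

*Proof of Theorem 3.3(a).* Take $F_*$ satisfying Lemma B.1. The slope of $\bar F_1$ is nonzero. Suppose that $2\le t\le r$ and that $\bar F_{t-1}$ has nonzero slope on each of the finitely many cells of positive measure in layer $t-1$. For all large $m_t$, each of these splits into at least two cells of positive measure. The lemma then applies to every cell of positive measure in layer $t$.

By induction, the slopes of $\bar F_1,\dots,\bar F_r$ form a basis on every cell of positive measure in layer $r$. In particular, no $\bar\Phi_s(Z)$ with $s\le r$ has atoms, so the configuration is regular.

The vector $(\bar\Phi_1,\dots,\bar\Phi_r)(z)$ determines the cell of $z$ in layer $r$, and it is an invertible affine function of $z$ on that cell. As $m_{r+1}\to\infty$, the partitions of layer $r+1$ therefore increase and generate the Borel sets modulo null sets. Martingale convergence gives

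$$\|F_*-\bar F_{r+1}\|\le\|F_*-\mathbb E[F_*\mid\bar v_{r+1}]\|\to0 .$$

This proves the almost sure statement.

For comeagreness, let $\mathcal U_\varepsilon$ be the set of targets with nonzero mean for which some regular configuration of depth $r+1$, with all $\ell_t\le1$, has $\mathcal E<\varepsilon$. It is dense, since a nondegenerate Gaussian measure has full support. We show that it is open.

Let $F^{(k)}\to F_*\in\mathcal U_\varepsilon$. Translate the quantizers that work for $F_*$ by at most $1/k$, so that they are regular for $F^{(k)}$. Suppose that recursion (2) for $F^{(k)}$ converges to that for $F_*$ up to layer $t-1$. By regularity, each cell of layer $t$ converges in measure. There are two cases.

- If the limiting cell has positive measure, the Gram matrices of the monomials on the cells converge to an invertible matrix. So the fits converge in $L^2$.
- If it is null, the norm of the fit is at most the norm of the residual on the cell, which tends to zero.

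Thus (2) converges at layer $t$ as well, and $F^{(k)}\in\mathcal U_\varepsilon$ for large $k$. The set $\bigcap_j\mathcal U_{1/j}$ of learnable targets is therefore comeagre. ∎

## C. Depth $r$ Does Not Suffice

Assume $\ell\ge1$, and let $\mathcal K$ be the class of functions computed by finite trees of depth $r-1$ of the following kind. An inner node holds a nonconstant polynomial of degree at most $\ell$, and branches according to a finite partition of its value into intervals. A leaf holds a polynomial of degree at most $\ell$, which is the output. The number of branches is unrestricted.

If $T\le r$ and all $\ell_t\le\ell$, then $\bar F_T$ agrees $\nu$-a.e. with a member of $\mathcal K$. To see this, branch at level $s$ on $\bar\Phi_s$, using the thresholds of all $\kappa_{t,s}$. On each node of depth $t-1$ the vector $\bar v_t$ is constant, so by induction $\bar\Phi_t$ is a polynomial there. Constant polynomials and missing levels can be replaced by nodes with a single branch. It therefore suffices to show that $\mathcal K$ is nowhere dense.

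### C.1 Preliminaries

A *region* is a subset of $[0,1]^r$ of positive volume defined by at most $4r$ polynomial inequalities of degree at most $\ell$. Write $\mu_S$ for the uniform law on a region $S$. Write $\mathsf d$ for the 1-Wasserstein distance with cost $|\cdot|_1$.

We use the following published results.

- The volume of a member of a bounded semialgebraic family is a function of the parameters that is definable in the structure $\mathbb R_{\mathrm{an},\exp}$ (Comte et al., 2000).
- This structure is o-minimal (van den Dries and Miller, 1994).
- In an o-minimal structure, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of components. The members of a definable family of functions of one variable have a uniformly bounded number of monotone pieces (van den Dries, 1998, Chapter 3).

For a nonconstant polynomial $P$ and $\alpha\in[0,1]$, let $Q(\alpha)$ be the least $s\ge\min_{[0,1]^r}P$ with $\mu_S(P\le s)\ge\alpha$. This quantile is definable jointly in $\alpha$ and in the coefficients describing $S$ and $P$. Put

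$$S[P;\alpha,\alpha']=\{z\in S:Q(\alpha)\le P(z)\le Q(\alpha')\}.$$

Since $P$ has no atoms under $\mu_S$, this set has $\mu_S$-measure $\alpha'-\alpha$.

### C.2 One Polynomial Resolves One Dimension

**Lemma C.1.** *There is $\Lambda=\Lambda(r,\ell)$ with the following property. Let $S$ be a region defined by at most $2r-2$ inequalities, and let $P$ be nonconstant of degree at most $\ell$. For every $M$, the slices $S_i=S[P;\frac{i-1}M,\frac iM]$ satisfy*

$$\sum_{i<M}\mathsf d(\mu_{S_i},\mu_{S_{i+1}})\le\Lambda .$$

*Proof.* We use a discrete Knothe–Rosenblatt coupling. Fix an integer $J$. Cut $S(\alpha)=S[P;\alpha,\alpha+1/M]$ into $J$ parts of equal volume along $z_1$. Cut each of these into $J$ parts of equal volume along $z_2$, and continue up to $z_r$.

The part indexed by $j\in\{1,\dots,J\}^r$ lies in a box bounded by the quantiles that define it. Let $x_j(\alpha)$ be the upper corner of this box. For fixed $j_1,\dots,j_{k-1}$, the $k$-th side lengths sum to at most one over $j_k$. So the boxes have average diameter at most $r/J$, and $\mu_{S(\alpha)}$ is within $r/J$ of the uniform law on the points $x_j(\alpha)$.

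Each coordinate of $x_j(\alpha)$ is obtained by at most $r+1$ nested quantile operations. The numbers $1/M$, $1/J$ and $j_k/J$ enter only as real parameters. The functions $\alpha\mapsto x_j(\alpha)$ therefore belong to one definable family, which depends only on $r$ and $\ell$. Their coordinates take values in $[0,1]$ and have boundedly many monotone pieces, so their total variation is at most some $\Lambda(r,\ell)$.

Matching points with the same index $j$ bounds the sum in the lemma by $\Lambda+2rM/J$. Let $J\to\infty$. ∎

**Proposition C.2.** *There are a bounded function $\vartheta$ on $[0,1]^r$ and $\varepsilon>0$ such that $\operatorname{vol}\{|g-\vartheta|>1/8\}>\varepsilon$ for every $g\in\mathcal K$.*

*Proof.* Divide the cube into $N^r$ subcubes of side $\delta=1/N$, where $N\ge2$. Let $\vartheta(z)\in\{1,\dots,N^r\}$ be the index of the subcube containing $z$. Put $\varepsilon_0=\delta/(2N^r)$ and $\varepsilon=\delta\varepsilon_0/2$. Suppose that some $g\in\mathcal K$ violates the claim. We derive a contradiction when $N$ is large in terms of $r$ and $\ell$.

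*Step 1: balancing the tree.* Rebuild the tree from the root. Give a node with region $S$ and polynomial $P$ the $M$ children $S[P;\frac{i-1}M,\frac iM]$. A slice whose range of $P$ has no original threshold in its interior inherits the corresponding original subtree. Any other slice inherits an arbitrary one.

If each original node has at most $b$ thresholds, this changes $g$ on volume at most $rb/M$. Taking $M$ large, we may assume that all slices have this form and that $\operatorname{vol}\{|g-\vartheta|>1/8\}\le2\varepsilon$.

*Step 2: accurate leaves are nearly atomic.* Consider a leaf with region $S$ and polynomial $P$ such that $\mu_S(|P-\vartheta|>1/8)\le\varepsilon_0$. By definability, the set

$$E=\{s\in\mathbb R:\mu_S(|P-s|\le1/8)>\varepsilon_0\}$$

has at most $K=K(r,\ell)$ components. It contains no half-integer, because $\vartheta$ is integer valued. So it contains at most $K$ integers.

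The subcubes whose index is outside $E$ have total mass at most $(N^r+1)\varepsilon_0\le\delta$. Hence $\mu_S$ is within $2r\delta$ of a probability measure with at most $K$ atoms.

By Markov's inequality, this applies to all but a fraction $2\varepsilon/\varepsilon_0=\delta$ of the leaves. Every other leaf is within $r$ of a point mass.

*Step 3: passing to the root.* Let $B=\lfloor\Lambda/\delta\rfloor+1$. For a node $S$ at height $j$ above the leaves, let $d_j(S)$ be the distance from $\mu_S$ to the probability measures with at most $KB^j$ atoms. By Step 2, the average of $d_0$ over the leaves is at most $3r\delta$.

By Lemma C.1, the children $S_i$ of a node fall into at most $B$ groups of $\mathsf d$-diameter at most $\delta$. In each group, pick a child that minimizes $d_{j-1}$, and use its atomic approximation for the whole group. Convexity of $\mathsf d$ gives

$$d_j(S)\le\delta+\frac1M\sum_id_{j-1}(S_i).$$

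So the uniform law on the cube is within $4r\delta$ of a measure with at most $KB^{r-1}$ atoms. At least half of the cube then lies within distance $8r\delta$ of an atom, and

$$\tfrac12\le KB^{r-1}(16r\delta)^r\le K(\Lambda+1)^{r-1}(16r)^r\,\delta .$$

This is false for large $N$. ∎

*Proof of Theorem 3.3(b).* Choose $c>0$ such that the set $D$ where the density of $\nu$ is at least $c$ has positive volume. For all small cubes $Q'$ centred at a Lebesgue density point of $D$, we have $\operatorname{vol}(Q'\setminus D)\le\frac\varepsilon2\operatorname{vol}Q'$.

Given any $F\in L^2(\nu)$, let $F'$ equal $F$ outside $Q'$ and a rescaled copy of $\vartheta$ on $Q'$. As the cube shrinks, $F'\to F$ in $L^2(\nu)$. The class $\mathcal K$ is invariant under affine changes of variable, so Proposition C.2 gives

$$\|F'-g\|^2\ge\frac{c\,\varepsilon}{128}\operatorname{vol}Q'\qquad\text{for all }g\in\mathcal K .$$

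Thus the closure of $\mathcal K$ has empty interior. ∎

## D. Proofs of the Explicit Separations

In both examples $\nu$ is a product measure. Let $\mathbb E_j$ denote conditional expectation given $z_{\le j}=(z_1,\dots,z_j)$. If $\bar v_t$ depends only on $z_{\le j}$, then $\mathbb E_j$ maps $V_t$ into itself and so commutes with $\Pi_t$. In that case $\Pi_t$ maps functions of $z_{\le j}$ to functions of $z_{\le j}$.

### D.1 Proof of Theorem 4.1

We use a discrete form of Stieltjes' lognormal example (see Leipnik, 1981). Let $Z_1,\dots,Z_T$ be independent, with

$$\mathbb P(Z_j=2^k)\propto2^{-k(k+1)/2},\qquad k\in\mathbb Z .$$

All moments are finite. Put $\psi(2^k)=(-1)^k$. For each integer $i\ge0$,

$$\mathbb E[\psi(Z_1)Z_1^i]\propto\sum_k(-1)^k2^{-k(k+1-2i)/2}=0,$$

because $k\mapsto2i-1-k$ preserves the exponent and reverses the sign. So $\psi$ is orthogonal to every polynomial.

Let $\tilde z_j$ be $z_j$ standardized to mean zero and variance one. Define

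$$e_1=a_1\tilde z_1,\qquad e_j=a_j\psi(z_{j-1})\tilde z_j\ \ (2\le j\le T),\qquad e_{T+1}=\psi(z_T).$$

Let $\Sigma_t=1+\sum_{j\le t}e_j$ and $Y=F_*=\Sigma_{T+1}$. The terms are orthogonal, so $\operatorname{Var}F_*=1+|a|^2$.

Choose $a$ with $|a|^2\le\min(\varepsilon,1)$ such that, for each $t\le T$, the function $\Sigma_t$ is injective in $z_{\le t}$ on the atoms. This excludes only countably many hyperplanes. Indeed, if two atoms first differ in coordinate $j$, then $a_j$ has a nonzero coefficient in the difference of their values.

*(a)* We claim that $\bar\Phi_t$ depends only on $z_{\le t}$ for $t\le T$. If this holds for earlier layers, then $\bar v_t$ depends only on $z_{\le t-1}$. For $j>t$, every element of $V_t$ is then a polynomial in $z_{j-1}$ when the other coordinates are fixed. Hence

$$e_j\perp V_t\qquad(j>t). \tag{9}$$

It follows that $\Pi_t(F_*-\bar F_{t-1})=\Pi_t(\Sigma_t-\bar F_{t-1})$, which depends only on $z_{\le t}$. This proves the claim.

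For $t\le T$ we have $\bar F_t\in V_1+\dots+V_t$, so $e_{T+1}\perp\bar F_t$ by (9). Therefore

$$\|F_*-\bar F_t\|\ge\langle F_*-\bar F_t,e_{T+1}\rangle=1 .$$

*(b)* Take $\eta=1$ and $\ell_t=1$. We show for each $t\le T+1$ that regular residual configurations make $(\bar F_t,\bar W_t)$ arbitrarily close to $(\Sigma_t,1)$. For $t=1$ there is equality, by (9).

Let $t\ge2$ and $\delta>0$. Choose finitely many atoms of $Z_{\le t-1}$ with total mass at least $1-\delta$. On them, the values of $\Sigma_{t-1}$ are more than $4\zeta$ apart for some $\zeta>0$. By induction, choose the first $t-1$ layers so that

$$\|\Sigma_{t-1}-\bar F_{t-1}\|\le\delta,\qquad|\bar W_{t-1}-1|\le\delta,\qquad\nu\big(|\bar\Phi_{t-1}-\Sigma_{t-1}|>\zeta\big)\le\delta .$$

Let $\kappa_{t,t-1}$ be any regular rounding that is accurate to $\zeta$ on a large enough interval. Then $\bar v_t$ identifies $Z_{\le t-1}$ outside an event of probability at most $2\delta$, and that event depends only on $Z_{\le t-1}$.

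In $e_t$, replace $\psi(z_{t-1})$ by its $\pm1$-valued estimate from $\bar v_t$. This gives an element of $V_t$ within $2\sqrt{2\delta}$ of $e_t$. By (9),

$$\|\Sigma_t-U_t\|=\operatorname{dist}(\Sigma_t-\bar F_{t-1},V_t)\le\delta+2\sqrt{2\delta}.$$

Since $\langle F_*,\Sigma_t\rangle=\|\Sigma_t\|^2$, the ratio $\bar W_t/\bar W_{t-1}=\langle F_*,U_t\rangle/\|U_t\|^2$ tends to one as $\delta\to0$. This completes the induction, and $\Sigma_{T+1}=F_*$. ∎

### D.2 Proof of Theorem 4.2

Put $N_t=\min(k,\ell_1+\dots+\ell_t)$ and $\Sigma_N=1+\sum_{j\le N}2^{-j}z_1\cdots z_j$.

Suppose that all layers before $t$ depend only on $z_{\le N_{t-1}}$. Every Walsh monomial occurring in an element of $V_t$ then contains at most $\ell_t$ of the remaining coordinates. So $z_1\cdots z_j\perp V_t$ for $j>N_t$, and $\bar\Phi_t$ depends only on $z_{\le N_t}$. By induction,

$$\mathcal E\ge\|F_*-\mathbb E_{N_T}F_*\|^2=\sum_{N_T<j\le k}4^{-j}.$$

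For equality, take $\eta=1$, and suppose that $\bar F_{t-1}=\Sigma_{N_{t-1}}$ and $\bar W_{t-1}=1$. This function is injective in $z_{\le N_{t-1}}$. Indeed, its value determines the signs of the terms $2^{-j}$, and these signs determine the coordinates.

With any sufficiently fine regular rounding of the preceding layer, the cells are therefore the subcubes that fix $z_{\le N_{t-1}}$. The space $V_t$ then contains $z_1\cdots z_j$ for all $j\le N_t$. Hence $\bar F_t=\Sigma_{N_t}$ and $\bar W_t=1$, which completes the induction. ∎
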